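# Random Discounts Give Asymptotically Optimal Energy Efficient Online Scheduling on One Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online preemptive scheduling on a single speed scalable machine, with the goal of minimizing energy plus integral weighted flow time. For the power function $f(s)=s^\alpha$, we show that the best competitive ratio of a randomized algorithm against an oblivious adversary is $\Theta(\log\log\log\alpha)$. The previous upper bound was $O(\alpha/\log\alpha)$. For every convex, differentiable, strictly increasing $f$ with $f(0)=0$, we obtain $O(\log\log\log\Gamma_f)$, where $\Gamma_f=\sup_s sf'(s)/f(s)$ is the parameter of Devanur and Huang.

The proof also settles two questions about randomized algorithms for weighted flow time at fixed speed. With a $1+\epsilon$ speed up the ratio is $\Theta(\log\log\log\frac1\epsilon)$, where $O(\frac1\epsilon)$ was known. Without extra speed it is $\Theta(\min\{\log\log W,\log\log\log P,\log\log\log D\})$, where $W$, $P$ and $D$ are the ratios between the extreme weights, volumes and densities. The lower bound in this last statement is due to Lindermayr, and our other lower bounds are derived from it. Our algorithms learn the volume of a job at its release, and they do not run in polynomial time.

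## 1 Introduction

A speed scalable processor must decide both which job to run and how fast to run it. Speed $s$ draws power $f(s)$, usually modeled as $s^\alpha$. A standard way to trade energy against quality of service is to minimize the sum of the energy and the weighted flow time. We ask how the competitive ratio of this problem depends on the steepness of $f$.

On one machine, steepness costs nothing if all weights are equal or if flow time is measured fractionally. The ratio is then at most 2 for every power function [3, 6]. For integral weighted flow time, the best bound known to us is $O(\alpha/\log\alpha)$ [6, 8]. Devanur and Huang [13] extended it to unrelated machines and to general power functions, in the form $O(\Gamma_f/\log\Gamma_f)$, and proved it tight for $s^\alpha$ on unrelated machines. Their lower bound makes the algorithm guess between two machines. It therefore leaves open whether a nearly linear loss is also necessary on one machine. We show that it is far from necessary, and we determine the right order of growth.

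For $f(s)=s^\alpha$ we give a randomized $O(\log\log\log\alpha)$-competitive algorithm and a matching lower bound. For general $f$ the upper bound is $O(\log\log\log\Gamma_f)$. A deterministic version of the algorithm is $O(\log\log\Gamma_f)$-competitive, a bound we do not prove tight. Table 1 lists these results.

The argument applies equally to a machine of fixed speed. With a $1+\epsilon$ speed up it replaces the classical ratio $1+\frac1\epsilon$ [9] by a triple logarithm. With no extra speed it gives the ratio $O(\log\log W)$. Every deterministic algorithm has ratio $\Omega(\sqrt{\log W/\log\log W})$ [5], so randomization gives an exponential improvement for weighted flow time. Table 2 lists these results.

The bounds are asymptotic. The constants are large, and we do not improve the known ratios for $\alpha=2$ or $3$. The algorithms enumerate sets of jobs and take exponential time.

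**Table 1: Integral weighted flow time plus energy on one machine.** The last column is for randomized algorithms.

| | Best known | This paper |
|---|---|---|
| $f(s)=s^\alpha$ | $O(\alpha/\log\alpha)$ [6, 8] | $\Theta(\log\log\log\alpha)$ (Thm. 2.1, 5.1) |
| General $f$ | $O(\Gamma_f/\log\Gamma_f)$ [13] | $O(\log\log\log\Gamma_f)$ (Thm. 2.1) |
| General $f$, $(1+\epsilon)$-speed | $O(1/\epsilon)$ [13] | $O(\log\log\log\frac1\epsilon)$ (Cor. 4.1) |

**Table 2: Weighted flow time on one fixed speed machine.** The last column is for randomized algorithms.

| | Best known upper bound | This paper |
|---|---|---|
| $(1+\epsilon)$-speed | $O(1/\epsilon)$ [9] | $\Theta(\log\log\log\frac1\epsilon)$ (Cor. 4.1, Thm. 5.1) |
| Weight ratio $W$ | $O(\log W)$ [7] | $O(\log\log W)$ (Thm. 4.2), tight by [16] |
| Volume ratio $P$ | $O(\log P)$ [4] | $O(\log\log\log P)$ (Thm. 4.2), tight by [16] |
| Density ratio $D$ | $O(\log D)$ [4] | $O(\log\log\log D)$ (Thm. 4.2), tight by [16] |

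**Techniques and proof overview** Our benchmark is the *local optimum* $L(t)$. This is the least weight that any schedule could leave unfinished at time $t$, given the speeds used so far. The usual speed scaling rule [1] sets the power equal to the algorithm's own unfinished weight. We set it equal to $L(t)$, and prove that $\int L$ is then at most the optimal cost (Section 2). This separates the choice of speed from the choice of job.

The main step is job selection when the weights have bounded ratio $W$ (Section 3). We peel off the weights from heaviest to lightest. In each step we put a *price* on every heavy job, which limits the harm that processing it may do to lighter jobs. A deterministic rule then leaves no more heavy work unfinished than the best solution under those prices. Discounting the prices makes the rule leave more heavy jobs unfinished, but it helps the light jobs. With a geometrically distributed discount having $N$ levels, the help pays for the unfinished jobs up to a relative error of $2^{-N}$. We can thus afford $2^N$ peeling steps at ratio $O(N)$.

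This needs a gap of $\Omega(\log N)$ weight classes between heavy and light jobs. To lose only a constant factor to the gaps, we peel $\Theta(\log N)$ classes at once and discount just one of them, chosen at random. An exchange argument shows that the discounts pay for the other classes with so much room that those can be scheduled as if their weights were equal.

Two deterministic reductions remove the bound on the weights (Section 4). A speed up of $1+\epsilon$ reduces the problem to density ratio $1+1/\epsilon$. Density ratio $D$ reduces in turn to weight ratio $O(\log D)$. A speed up of $1+1/\Gamma_f$ costs only a constant factor in energy, which gives the triple logarithm. The lower bounds follow from a reduction in the other direction (Section 5).

**Related work** Albers and Fujiwara [1] introduced the objective of flow time plus energy. Bansal, Pruhs and Stein [8] treated weights, and passed from fractional to integral flow time by buying extra speed with energy, as we also do. General power functions were studied in [3, 6], and our analysis of the speed rule adapts the potential function of those papers. For unrelated machines see [2, 13, 17]. When volumes are unknown, deterministic algorithms have ratio polynomial in $\alpha$ even on one machine [10].

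At fixed speed, the first nontrivial bound is due to Chekuri, Khanna and Zhu [11]. Lemma 2.2 abstracts the balancing of weight classes by Bansal and Dhamdhere [7]. The layouts in Lemma 4.1 build on the volume under a bar of Azar and Touitou [4]. Exponentially distributed thresholds are familiar from randomized ski rental [14]. Supermodularity of an offline optimum, which appears in approximate form in Corollary 3.1, was used in a different way by Chen, Im and Petety [12].

**Recent related work** Lindermayr [16] proved the first superconstant randomized lower bound for weighted flow time on one machine, stated in Section 5. He observed that it leaves room for an exponential advantage of randomization. We show that this advantage exists, and that his bound is tight in $W$, $P$ and $D$. We do not address its dependence on the number of jobs.

## 2 Weighted flow time plus energy

A *power function* is a convex, differentiable, strictly increasing $f:\mathbb R_+\to\mathbb R_+$ with $f(0)=0$. Let $\Gamma_f=\sup_{s>0}sf'(s)/f(s)\ge1$. This agrees with the definition in [13], and it equals $\alpha$ for $f(s)=s^\alpha$. Logarithms are binary. In asymptotic bounds each logarithm is read as at least 1.

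**Input:** A finite set of jobs. Job $j$ has release time $r_j\ge0$, volume $v_j>0$, weight $w_j>0$ and density $w_j/v_j$. All of these are revealed at time $r_j$.

**Output:** A speed $s(t)$ and a released job to process at each time $t$. Preemption is free. Job $j$ completes at the time $C_j$ when it has received $v_j$ units of work.

**Objective:** Minimize
$$\int_0^\infty f(s(t))\,dt+\sum_jw_j(C_j-r_j).$$
The second term equals $\int A(t)\,dt$, where $A(t)$ is the weight of the released unfinished jobs. We write OPT for the offline optimum. A randomized algorithm is $c$-competitive if its expected cost is at most $c\cdot\mathrm{OPT}$ on every fixed instance.

Our main result is the following. Its proof is completed in Section 4.3.

**Theorem 2.1.** *For every power function with $\Gamma_f<\infty$, there is a randomized $O(\log\log\log\Gamma_f)$-competitive algorithm for weighted flow time plus energy on one machine. There is also a deterministic $O(\log\log\Gamma_f)$-competitive algorithm.*

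### 2.1 The local optimum

A *profile* $\sigma(t)\ge0$ specifies the speed available at time $t$. The profiles given to our algorithms are piecewise constant and are revealed online. Let $J_t$ be the set of jobs released by time $t$. Simultaneous releases are handled one at a time. For a set $S$ of jobs, $v(S)$ and $w(S)$ denote its total volume and weight.

The *backlog* of $S$ is the volume left at time $t$ by a machine that ignores $S$ and works on the other jobs whenever it can:
$$u_S(t)=\max_{\tau\le t}\Big(v(\{j\notin S:\tau\le r_j\le t\})-\int_\tau^t\sigma\Big).\tag{2.1}$$
We call $S\subseteq J_t$ a *cover* at $t$ if $u_S(t)=0$. Equivalently, all jobs of $J_t\setminus S$ can be finished by time $t$. Define
$$U(x,t)=\min\{u_S(t):w(S)\le x\},\qquad L(t)=\min\{x:U(x,t)=0\},$$
with $U=\infty$ for $x<0$. The *local optimum* $L(t)$ is thus the least weight of a cover. We often omit $t$.

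The unfinished jobs of any schedule under $\sigma$ form a cover, so they weigh at least $L(t)$. An online algorithm is *locally $c$-competitive* if $\mathbb E A(t)\le cL(t)$ for every instance under consideration, every profile and every $t$.

The function $U(\cdot,t)$ is a nonincreasing, right-continuous step function. Between releases, each $U(x)$ decreases at rate $\sigma$ while it is positive. The release of a job with volume $v$ and weight $w$ applies the recursion of Lawler and Moore [15]:
$$U(x)\leftarrow\min\{U(x)+v,\ U(x-w)\}.\tag{2.2}$$

### 2.2 Choosing the speed

Define the *base profile* by
$$f(\sigma(t))=L(t),\tag{2.3}$$
where $L$ is computed under $\sigma$ itself. This is not circular, since $L(t)$ depends only on $J_t$ and on the speeds before $t$. Between releases, $L$ steps down through finitely many values. So $\sigma$ is piecewise constant, can be computed online, and is eventually zero.

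**Theorem 2.2.** *For every power function, the base profile satisfies $\int f(\sigma)=\int L\le\mathrm{OPT}$.*

*Proof.* Take any offline schedule of finite cost. Let $s^*$ be its speed, and let $U^*$ and $L^*$ be computed under $s^*$. For $y\ge0$ set
$$\Delta_y(t)=\max_{x\ge0}\big(U(x+y,t)-U^*(x,t)\big)\ge0.$$
The recursion (2.2) is monotone and commutes with shifts. Hence a release does not increase $\Delta_y$.

Between releases, $\Delta_y$ is a maximum of finitely many absolutely continuous functions. Where $\Delta_y>0$, every maximizer has $U(x+y)>0$, so $\Delta_y'\le s^*-\sigma$ almost everywhere. Where $\Delta_y=0$, the derivative vanishes almost everywhere. Since $\Delta_y$ starts at zero and stays nonnegative,
$$\int_{\{t:\Delta_y(t)>0\}}(s^*-\sigma)\,dt\ge0.\tag{2.4}$$

Let $Y(t)$ be the least $y$ with $\Delta_y(t)=0$. The domain of integration in (2.4) is $\{Y>y\}$. Clearly $Y\le L$. Also $U(L^*+Y)\le U^*(L^*)=0$, so $L\le L^*+Y$.

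Put $\beta=f'(f^{-1}(Y))$ where $Y>0$, and $\beta=0$ elsewhere. Each nonempty level set $\{\beta>b\}$ with $b\ge0$ has the form $\{Y>y\}$. Integrating (2.4) over the levels gives $\int\beta(s^*-\sigma)\ge0$. By convexity and $f^{-1}(Y)\le\sigma$,
$$f(s^*)\ge Y+\beta\,(s^*-f^{-1}(Y))\ge Y+\beta\,(s^*-\sigma).$$
Therefore $\int Y\le\int f(s^*)$, and $\int L\le\int L^*+\int f(s^*)$. The right side is at most the cost of the offline schedule. ∎

### 2.3 Splitting the machine

It remains to choose jobs so that $A(t)$ stays close to $L(t)$. The simplest case is classical [18].

**Lemma 2.1.** *If all weights are equal, shortest remaining processing time (SRPT) is locally 1-competitive.*

*Proof.* Take the weights to be 1. Consider the remaining volume of SRPT without its $k$ largest remaining jobs. It obeys (2.2) at releases, and it decreases at rate $\sigma$ while positive. So it equals $U(k)$. ∎

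Suppose the jobs are assigned to groups at release. A *splitting rule* chooses online which group to *serve*. The profile of a group is $\sigma$ while the group is served, and zero otherwise. Let $U_g$ and $L_g$ be computed from the jobs and the profile of group $g$.

Our splitting rules never look at how a group uses its share. Once we condition on the random choices of a rule, each group therefore has a fixed instance and a fixed profile. We may then run a locally competitive algorithm inside each group, with fresh randomness.

**Lemma 2.2 (Balancing).** *If we always serve a group with the largest $L_g$, then $L_g\le L$ for all groups at all times.*

*Proof.* We show that $\sum_gU_g(x)\le U(x)$ for all $x$. Releases preserve this by (2.2), since each $U_g$ is nonincreasing in $x$. If the sum is positive, then some group has $L_g>x$. The served group then does too, so the sum decreases at rate $\sigma$. Now take $x=L$. ∎

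Combining the two lemmas gives the bound of [7] for arbitrary profiles.

**Corollary 2.1.** *With $k$ distinct weights there is a deterministic locally $k$-competitive algorithm. With weight ratio $W$, rounding to powers of two gives a deterministic locally $O(\log W)$-competitive algorithm.*

## 3 Job selection with bounded weights

In this section we improve Corollary 2.1 exponentially.

**Theorem 3.1.** *If all weights lie in a known interval $[w_0,Ww_0]$, there is a randomized locally $O(\log\log W)$-competitive algorithm.*

We first split the machine between heavy and light jobs under given prices. We then choose the prices for one block of heavy weights, and finally peel off all the blocks.

### 3.1 Heavy and light jobs with given prices

Let every job be *heavy* or *light*, and let light weights be at most $\phi>0$. Each job has a *price* $p_j\ge0$ and a *charge* $q_j$, both known at release. For a light job, $p_j=w_j$ and $q_j=0$. For a heavy job, the price is arbitrary and the charge is a positive integer. The *budget* of a set is
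$$a(S)=p(S)+\phi\,q(S).$$
We compute $U_{\rm lt}$ and $L_{\rm lt}$ for the light group as usual. We compute $U_{\rm hv}$ and $L_{\rm hv}$ for the heavy group using the charges as weights.

The splitting rule is given in Figure 1. It compares itself with one imaginary schedule, called a *shadow*, for every set of jobs.

> **Price rule**
>
> **Shadows:** The shadow of $S$ ignores the jobs in $S$. It keeps the volume of the other released jobs in a heavy queue $h_S$ and a light queue $l_S$. It works at speed $\sigma$ on the queue of the group being served. If that queue is empty, it works on the other one. Thus $h_S+l_S=u_S$.
>
> **Witnesses:** A set $R\subseteq J_t$ is a *witness* at time $t$ if
> $$h_R=0,\qquad q(R)\ge L_{\rm hv},\qquad U_{\rm lt}(a(R))\ge l_R>0.$$
>
> **Selection:** Serve the light group if there is a witness. Otherwise serve the heavy group.

*Figure 1: The splitting rule for heavy and light jobs.*

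The rule switches finitely often. Consider a period without releases. While the heavy group is served, the times at which a given set is a witness form an interval closed on the left. While the light group is served, a witness remains one until its backlog vanishes, and it cannot become a witness again in this period.

The next lemma extends a witness to a cheap cover.

**Lemma 3.1.** *If $R$ is a witness at time $t$, there is a set $X$ of light jobs such that $R\cup X$ is a cover at $t$ and $a(R\cup X)<L_{\rm lt}(t)+\phi$.*

*Proof.* Let $Q$ be a cover of weight $L_{\rm lt}$ for the light group under its own profile. Removing a set of volume $z$ from $Q$ creates a backlog of at most $z$. Since $U_{\rm lt}(a(R))\ge l_R$, every $Z\subseteq Q$ satisfies
$$v(Z)<l_R\ \Longrightarrow\ w(Q\setminus Z)>a(R).\tag{3.1}$$
In particular $v(Q\setminus R)\ge l_R$, because $w(Q\cap R)\le a(R)$.

List $Q\setminus R$ from the latest release to the earliest. Let $X$ be the shortest initial segment of volume at least $l_R$. Applying (3.1) to $X$ without its last job gives $w(X)<L_{\rm lt}-a(R)+\phi$. This is the claimed bound on the budget.

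It remains to show that $R\cup X$ is a cover. Let $\hat\sigma$ equal $\sigma$ whenever the light group is served or $h_R=0$, and let it be zero otherwise. Then $l_R$ is the unfinished volume of the light jobs outside $R$ under $\hat\sigma$. Moreover, $\hat\sigma$ is at least the profile of the light group. We claim that for every $\tau\le t$, the light jobs outside $R\cup X$ released in $[\tau,t]$ have volume at most $\int_\tau^t\hat\sigma$.

- Suppose every job of $Q\setminus R$ released in $[\tau,t]$ lies in $X$. Then the jobs in question lie outside $Q$, and the claim holds because $Q$ is a cover.
- Otherwise all of $X$ is released in $[\tau,t]$. By (2.1), the volume in question is at most $\int_\tau^t\hat\sigma+l_R-v(X)\le\int_\tau^t\hat\sigma$.

So the light jobs outside $R\cup X$ finish by $t$ when processed greedily under $\hat\sigma$. Their unfinished volume never exceeds $l_R$. Hence they use only times at which the shadow of $R$ works on its light queue. The shadow finishes the heavy jobs outside $R$ at other times, since $h_R(t)=0$. Thus all jobs outside $R\cup X$ can be finished by $t$. ∎

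**Lemma 3.2.** *For every time $T$ and every cover $S$ at $T$ of minimum price, the price rule satisfies*
$$L_{\rm hv}(T)\le q(S),\qquad L_{\rm lt}(T)\le p(S)+\phi\,q(S).$$

*Proof.* Write $S_t=S\cap J_t$. We prove that for all $t\le T$,
$$U_{\rm lt}(a(S_t),t)\le l_S(t),\tag{3.2}$$
$$U_{\rm hv}(q(S_t),t)\le h_S(t).\tag{3.3}$$
Both right sides vanish at $T$, which gives the lemma.

*Releases.* A job outside $S$ adds its volume to one queue, and by (2.2) adds at most that much to the corresponding left side. A job in $S$ leaves the queues unchanged. It raises the argument on its own side by its weight there, and it does not lower the other argument. By (2.2), neither left side grows.

*The heavy group is served.* The left side of (3.3) decreases at full rate while positive, so (3.3) is preserved. For (3.2) to fail, there must be a time at which $U_{\rm lt}(a(S_t))=l_S>0$ and the shadow works on its light queue. Then $h_S=0$, and (3.3) gives $q(S_t)\ge L_{\rm hv}$. So $S_t$ is a witness, contrary to the choice of the heavy group.

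*The light group is served.* Now (3.2) is preserved. For (3.3) to fail, there must be a time $t$ at which $U_{\rm hv}(q(S_t))=h_S>0$ and $l_S=0$. Then $q(S_t)<L_{\rm hv}$, and (3.2) gives $L_{\rm lt}\le a(S_t)$. Let $R$ be a witness at $t$. Charges are integers, so $q(R)\ge q(S_t)+1$. The cover from Lemma 3.1 has price
$$p(R\cup X)<L_{\rm lt}+\phi-\phi\,q(R)\le a(S_t)-\phi\,q(S_t)=p(S_t).$$
Replace $S_t$ by $R\cup X$ in $S$. The backlog at $t$ becomes zero, and later jobs are treated as before. The result is a cover at $T$ that is cheaper than $S$, a contradiction. ∎

### 3.2 Exchanging jobs between covers

We will discount some heavy jobs and need to control how many undiscounted ones a cheapest cover can contain. Fix a time $T$, and consider only jobs in $J_T$.

**Lemma 3.3.** *Let $S_1,S_2$ be covers and let $j\in S_2\setminus S_1$. There are sets $Y^-\subseteq Y^+\subseteq S_1\setminus S_2$ with $|Y^+\setminus Y^-|\le2$ such that $(S_1\cup\{j\})\setminus Y^-$ and $(S_2\setminus\{j\})\cup Y^+$ are covers.*

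*Proof.* Number the jobs from the latest release to the earliest, and write $S[k]=v(S\cap\{1,\dots,k\})$. By (2.1), a set $S$ is a cover if and only if, for every $k$,
$$S[k]\ge e_k:=\sum_{i\le k}v_i-\int_{r_k}^T\sigma.$$

Place the jobs of $S_1\setminus S_2$ in this order along the real line, starting at zero, as consecutive half-open intervals whose lengths are their volumes. Let $b=(S_2\setminus S_1)[j-1]$ and $I=(b,b+v_j]$. Let $Y^-$ consist of the jobs whose intervals lie inside $I$, and $Y^+$ of those whose intervals meet $I$. Then $|Y^+\setminus Y^-|\le2$.

Fix $k$, and put $z_1=(S_1\setminus S_2)[k]$ and $z_2=(S_2\setminus S_1)[k]$. The length of $I\cap(0,z_1]$ is $d=\min\{v_j,(z_1-b)^+\}$, and $Y^-[k]\le d\le Y^+[k]$. Let $d'=d$ if $k<j$, and $d'=d-v_j$ otherwise.

- If $k<j$, then $z_2\le b$, so $0\le d'\le(z_1-z_2)^+$.
- If $k\ge j$, then $z_2\ge b+v_j$, so $\min\{0,z_1-z_2\}\le d'\le0$.

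In both cases $d'$ lies between $0$ and $z_1-z_2=S_1[k]-S_2[k]$. Hence $S_1[k]-d'$ and $S_2[k]+d'$ both lie between $S_1[k]$ and $S_2[k]$, and so both are at least $e_k$. These two numbers are lower bounds on the volumes that the two new sets have among the first $k$ jobs. ∎

For a set $B$ of heavy jobs, let $\Psi(B)$ be the least weight of a set of light jobs that completes $B$ to a cover, or $\infty$ if there is none. The function $\Psi$ does not increase when $B$ grows.

**Corollary 3.1.** *Let $B\subseteq B'$ and $O$ be sets of heavy jobs, with $O\cap B'=\emptyset$ and $\Psi(B)<\infty$. Then*
$$\Psi(B)-\Psi(B\cup O)\ge\Psi(B')-\Psi(B'\cup O)-2\phi|O|.$$

*Proof.* First let $O=\{j\}$. Apply Lemma 3.3 to optimal completions $S_1$ of $B$ and $S_2$ of $B'\cup\{j\}$. All jobs of $S_1\setminus S_2$ are light. The new covers therefore have heavy parts $B\cup\{j\}$ and $B'$, and their total light weight has grown by at most $2\phi$. For general $O$, add its jobs one at a time and sum the inequalities. ∎

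### 3.3 Random discounts for one block

Let $m\ge1$ be an integer, and set
$$N=8^m,\qquad \gamma=\frac1{4N},\qquad \phi=\frac\gamma3.$$
Suppose the heavy weights lie in $\{1,2,4,\dots,2^{m-1}\}$ and the light weights are at most $\phi$. *Class* $c$ consists of the jobs of weight $2^c$. The algorithm in Figure 2 schedules the heavy jobs and leaves a profile for the light jobs.

> **Random discount algorithm**
>
> **Random choices:** Choose a class $c\in\{0,\dots,m-1\}$ uniformly. Independently choose a level $i\in\{0,\dots,N\}$, with $\Pr[i=k]=2^{-k-1}$ for $k<N$ and $\Pr[i=N]=2^{-N}$.
>
> **Prices and charges:** A job of class $c$ gets price $(\frac12-i\gamma)w_j$ and charge $w_j$. Every other heavy job gets price $w_j$ and charge $2^{m-1}$.
>
> **Job selection:** Split the machine by the price rule. Schedule the heavy group by Corollary 2.1, using the charges as weights.

*Figure 2: The algorithm for one block of $m$ weight classes.*

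**Lemma 3.4.** *Let $A_{\rm hv}$ be the unfinished heavy weight. At every time $T$,*
$$\mathbb E\big[L_{\rm lt}+\phi A_{\rm hv}\big]\le(1+2^{-N})L.$$

*Proof.* For each outcome $(c,i)$, fix a cover $S_{c,i}$ at $T$ of minimum price. Write its price as $L-g_{c,i}$. The *gain* $g_{c,i}$ is nonnegative, since prices are at most weights. Let $y_{c,i}$ be the weight of the class $c$ jobs in $S_{c,i}$, and let $n_{c,i}$ be the number of its other heavy jobs.

There are at most two distinct heavy charges, and each heavy job's charge is at least its weight. So $A_{\rm hv}\le2L_{\rm hv}$. Lemma 3.2 and $3\phi=\gamma$ now give
$$L_{\rm lt}+\phi A_{\rm hv}\le L-g_{c,i}+\gamma\,y_{c,i}+\gamma\,2^{m-1}n_{c,i}.\tag{3.4}$$
We bound the last two terms in turn. Let $G=\sum_cg_{c,0}$.

*The discounted class.* Pricing $S_{c,k}$ at level $k+1$ shows that $g_{c,k+1}\ge g_{c,k}+\gamma y_{c,k}$. Hence $g_{c,i}\ge g_{c,0}+\gamma\sum_{k<i}y_{c,k}$. For $k<N$ we have $\Pr[i=k]=\Pr[i>k]$, so these terms cancel in expectation:
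$$\mathbb E_i[\gamma y_{c,i}-g_{c,i}]\le-g_{c,0}+2^{-N}\gamma\,y_{c,N}.$$
Every price is at least a quarter of the weight, so $y_{c,N}\le4L$. Averaging over $c$ gives
$$\mathbb E[\gamma y_{c,i}-g_{c,i}]\le-G/m+2^{-N}L.\tag{3.5}$$

*The other classes.* We claim that every outcome satisfies
$$n_{c,i}\le8mG.\tag{3.6}$$
Let $B_0$ be the heavy part of a cover of weight $L$, so that $L=\Psi(B_0)+w(B_0)$. Halving the price of a class saves half of its weight in $B_0$. Hence $|B_0|\le w(B_0)\le2G$.

Let $B$ be the heavy part of $S_{c,i}$. Fix a class $c'\ne c$, let $O$ be the set of class $c'$ jobs in $B\setminus B_0$, and put $B'=(B\cup B_0)\setminus O$. Under the prices of outcome $(c,i)$,
$$p(B')\le p(B)+w(B_0)-w(O).$$
Since $S_{c,i}$ is cheapest, $\Psi(B)+p(B)\le\Psi(B')+p(B')$. Also $B\subseteq B'\cup O$. Therefore
$$\Psi(B')-\Psi(B'\cup O)\ge\Psi(B')-\Psi(B)\ge w(O)-2G.$$
Corollary 3.1, applied to $B_0\subseteq B'$, gives
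$$\Psi(B_0)-\Psi(B_0\cup O)\ge w(O)-2G-2\phi|O|.$$
Now consider an optimal completion of $B_0\cup O$ under the prices of outcome $(c',0)$. It shows that
$$g_{c',0}\ge\Psi(B_0)-\Psi(B_0\cup O)-\tfrac12w(O)\ge\tfrac14|O|-2G,$$
where we used $w(O)\ge|O|$ and $\phi\le\frac18$. Thus $|O|\le4g_{c',0}+8G$. Summing over $c'\ne c$ and adding $|B_0|$ yields $n_{c,i}\le4G+8(m-1)G+2G$, which proves (3.6).

By (3.6), the last term of (3.4) is at most $m2^mG/N$. This is at most $G/m$, because $m^22^m\le8^m$. Together with (3.5), this proves the lemma. ∎

### 3.4 Many blocks

*Proof of Theorem 3.1.* Round the weights up to powers of two, at the loss of a factor 2. There are now at most $\log W+2$ distinct weights. Let $m\ge1$ be the least integer for which $N=8^m$ satisfies $2^N\ge\log W+2$. Then $N=O(\log\log W)$.

*Block* $b$ consists of the weights $2^{bm},\dots,2^{bm+m-1}$. Form seven groups according to $b\bmod7$, and split the machine among them by Lemma 2.2. It suffices to be locally $O(N)$-competitive within one group.

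Within a group, every weight below block $b$ is at most $2^{bm}\cdot2^{-6m-1}\le\phi\,2^{bm}$. After scaling, we can therefore apply the algorithm of Figure 2 with the heaviest block as the heavy jobs and the rest of the group as the light jobs. We recurse on the light jobs and their profile, with independent random choices.

Let $A_k$ be the unfinished weight of the $k$-th block peeled off. Let $\Lambda_k$ be the local optimum of the jobs left after $k$ steps, under their profile. Apply Lemma 3.4 conditionally on the earlier choices. It gives $\mathbb E[\Lambda_k+\phi A_k]\le(1+2^{-N})\mathbb E\Lambda_{k-1}$. By induction,
$$\mathbb E\big[\Lambda_k+\phi(A_1+\dots+A_k)\big]\le(1+2^{-N})^k\Lambda_0.$$
There are at most $2^N$ blocks. The expected unfinished weight of the group is thus at most $e\Lambda_0/\phi=12eN\Lambda_0$. ∎

## 4 Resource augmentation

We now remove the bound on the weights by using a little extra speed.

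**Theorem 4.1.** *Let $0<\epsilon\le1$. There is a randomized online algorithm that, given any profile $\sigma$, runs at speed at most $(1+\epsilon)\sigma$ and satisfies*
$$\mathbb EA(t)\le O(\log\log\log\tfrac1\epsilon)\cdot L(t)$$
*at all times, where $L$ is computed under $\sigma$. A deterministic algorithm achieves the factor $O(\log\log\frac1\epsilon)$.*

The proof uses two deterministic splitting rules. Unlike Lemma 2.2, they bound the sum of the local optima of the groups.

### 4.1 From bounded densities to bounded weights

The *fractional weight* of a job is its density times its remaining volume. Highest density first (HDF) minimizes the total fractional weight at all times, since it minimizes the remaining volume above each density threshold. Let $F_g$ be the fractional weight left by HDF on group $g$, under the profile of that group.

**Lemma 4.1.** *For any assignment of jobs to groups, there is a deterministic splitting rule with $\max_gL_g\le2L$ and $\sum_gF_g\le2L$ at all times.*

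*Proof.* Let $V_g=U_g(0)$ be the unfinished volume of group $g$. Give each position $z\in(0,V_g]$ two labels. The label $\rho_g(z)$ is the density at position $z$ when the volume left by HDF is sorted by increasing density. The other label is
$$\eta_g(z)=\min\{x:U_g(x)\le V_g-z\},$$
and we set $\eta_g(0)=0$. Both labels are nondecreasing step functions, with $\int_0^{V_g}\rho_g=F_g$ and $\eta_g(V_g)=L_g$. Serving $g$ decreases $V_g$ and leaves the labels of the remaining positions unchanged.

When a job of volume $v$ and weight $w$ joins group $g$, the new labels, marked with tildes, satisfy
$$\tilde\eta_g(z)\le\eta_g(z),\qquad\tilde\eta_g(z+v)\le\eta_g(z)+w,\tag{4.1}$$
$$\tilde\rho_g(z)\le\rho_g(z)\le\tilde\rho_g(z+v),\qquad\int_0^{z+v}\tilde\rho_g\le\int_0^z\rho_g+w.\tag{4.2}$$
Here (4.1) follows from (2.2), and (4.2) describes insertion into a sorted list.

A *layout* places volume along a half-line without overlap. The volume $dz$ at position $z$ of group $g$ needs length $\rho_g(z)\,dz$, and it is *available* from coordinate $\eta_g(z)$ on. The *greedy layout* sweeps from zero and always places the least dense available volume. It breaks ties by a fixed order of the groups, and then by smaller $z$. In particular it places each group in order of increasing $z$.

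Let $H(x)$ be the volume that the greedy layout places in $[0,x]$. No layout places more. Indeed, for each density threshold, the greedy layout maximizes the length in $[0,x]$ occupied by volume below that threshold. The volume placed is a nonnegative combination of these lengths.

The splitting rule serves the group at the right end of the greedy layout. This removes volume from the right end and leaves the rest of the layout unchanged. So the volume beyond $x$, namely $E(x)=\sum_gV_g-H(x)$, decreases at rate $\sigma$ while positive.

At a release into group $g$, we claim that for all $x\ge0$,
$$\tilde H(x)\ge H(x),\qquad\tilde H(x+2w)\ge H(x)+v.\tag{4.3}$$
The first inequality holds because both labels of each old position can only decrease. For the second, take the old layout on $[0,x]$, and suppose it contains the positions $(0,z_0]$ of group $g$. Shift it right by $w$, and replace each position $z$ of $g$ by $z+v$. Insert the positions $(0,v]$ at coordinate $w$, and push volume to the right wherever more room is needed. By (4.1), all volume is available where it is placed. By (4.2), no length shrinks, and the total added length is $\int_0^{z_0+v}\tilde\rho_g-\int_0^{z_0}\rho_g\le w$. This proves (4.3).

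Comparing (4.3) with (2.2) shows that $E(2x)\le U(x)$ is preserved at releases, and hence always holds. Taking $x=L$, the whole greedy layout lies in $[0,2L]$. It occupies length $\sum_gF_g$, and it reaches every coordinate $L_g$. ∎

A *density class* is an interval of densities $(2^{k-1},2^k]$.

**Lemma 4.2.** *Let $M\ge2$, and let group $g\in\mathbb Z$ contain the jobs with weights in $[M^g,M^{g+1})$. If each group meets at most $M$ density classes, the rule of Lemma 4.1 gives $\sum_gL_g\le12L$.*

*Proof.* Round the densities up to powers of two. Schedule group $g$ by HDF for the rounded densities, with ties broken by release order. This schedule leaves fractional weight at most $2F_g$, and at most one partly processed job in each density class. Its unfinished jobs form a cover, so
$$L_g\le2F_g+M\cdot M^{g+1}.$$
Let $k$ be the largest index with $L_k>0$; if there is none, we are done. Then $M^k\le L_k\le2L$. Groups $k$ and $k-1$ contribute at most $4L$ together. The others contribute at most
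$$2\sum_gF_g+\sum_{g\le k-2}M^{g+2}\le4L+2M^k\le8L.\qquad∎$$

### 4.2 From extra speed to bounded densities

**Lemma 4.3.** *Let $D=1+1/\epsilon$, and let band $g\in\mathbb Z$ contain the jobs with densities in $[D^g,D^{g+1})$. The profile $(1+\epsilon)\sigma$ can be split deterministically among the bands so that $\sum_gL_g\le4L$, where $L$ is computed under $\sigma$.*

*Proof.* First split $\sigma$ between the even and the odd bands by Lemma 2.2. It suffices to prove the bound $2L$ for the bands of one parity, with $\sigma$ and $L$ now referring to that parity. Give speed $(1+\epsilon)\sigma$ to the highest band with $U_g(0)>0$. In computing $L_g$ we may use the profile $\sigma_g$ that equals $(1+\epsilon)\sigma$ whenever all higher bands are empty, since speed offered to an empty band changes nothing.

Fix a time $T$ and a cover $S$ of weight $L$. Let $b_g$ be the volume of the jobs of $S$ in bands above $g$. Let $z_g(\tau)$ be the volume of the band $g$ jobs outside $S$ that are released in $[\tau,T]$. We claim that
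$$\int_\tau^T\sigma_g\ge(1+\epsilon)z_g(\tau)-b_g.\tag{4.4}$$
Let $\tau'\le\tau$ be the latest time at which the higher bands have no unfinished volume from earlier releases. Band $g$ gets no speed in $[\tau',\tau)$. Let $z'$ be the volume of the higher band jobs outside $S$ released in $[\tau',T]$. The higher bands use at most $z'+b_g$ units of work in this interval. Since $S$ is a cover, $\int_{\tau'}^T\sigma\ge z'+z_g(\tau)$. This gives (4.4).

Take the jobs of $S$ in band $g$, and add every other job $j\in J_T$ of that band with $z_g(r_j)<b_g/\epsilon$. The result is a cover under $\sigma_g$. Indeed, an interval $[\tau,T]$ with $z_g(\tau)\ge b_g/\epsilon$ has enough capacity by (4.4), and in any other such interval we have taken all the jobs of the band.

The added jobs have volume at most $b_g/\epsilon$, and hence weight at most $D^{g+1}b_g/\epsilon$. A job $j\in S$ in band $k$ has $v_j\le w_jD^{-k}$, and it contributes to $b_g$ only for $g\le k-2$. The total added weight is therefore at most
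$$\frac{w(S)}{\epsilon}\sum_{i\ge1}D^{-i}=w(S).$$
Hence $\sum_gL_g\le2L$. ∎

### 4.3 Competitive ratios

*Proof of Theorem 4.1.* Split the jobs into density bands by Lemma 4.3. Each band meets at most $M=\log(1+1/\epsilon)+2$ density classes. Split each band into weight groups by Lemma 4.2. The local optima of the resulting groups sum to at most $48L$, and each group has its weights in a known interval of ratio $M$. Run the algorithm of Theorem 3.1 in each group, for a factor $O(\log\log M)$. For the deterministic bound use Corollary 2.1, for a factor $O(\log M)$. ∎

> **Speed scaling:** Maintain the base profile $\sigma$ of (2.3). Run at speed $(1+\epsilon)\sigma$, where $\epsilon=1/\Gamma_f$.
>
> **Job selection:** Use the algorithm of Theorem 4.1 with the profile $\sigma$.

*Figure 3: The online algorithm for weighted flow time plus energy.*

*Proof of Theorem 2.1.* Use the algorithm in Figure 3. The base profile depends only on the instance. By Theorems 4.1 and 2.2, the expected weighted flow time is at most $O(\log\log\log\Gamma_f)\cdot\mathrm{OPT}$. The deterministic version has the factor $O(\log\log\Gamma_f)$.

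Integrating $sf'(s)/f(s)\le\Gamma_f$ gives $f((1+\epsilon)s)\le(1+\epsilon)^{\Gamma_f}f(s)\le ef(s)$, as in [13, Lemma 2.9]. By Theorem 2.2, the energy is at most $e\cdot\mathrm{OPT}$. ∎

In the resource augmentation model, the factor $1+\epsilon$ in speed is free. Applying Theorem 4.1 to the base profile, or to $\sigma\equiv1$, gives the following.

**Corollary 4.1.** *For $0<\epsilon\le1$ there is a randomized $(1+\epsilon)$-speed $O(\log\log\log\frac1\epsilon)$-competitive algorithm for weighted flow time plus energy on one machine. This holds for every power function, even if $\Gamma_f=\infty$. It also holds for weighted flow time on one fixed speed machine.*

Lemma 4.2 needs no extra speed, which gives our last upper bound. Let $W$, $P$ and $D$ be the ratios of the largest to the smallest weight, volume and density, and let
$$\kappa=\min\{\log\log W,\ \log\log\log P,\ \log\log\log D\}.$$

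**Theorem 4.2.** *There is a randomized $O(\kappa)$-competitive algorithm for weighted flow time on one machine without extra speed. It need not know $W$, $P$ or $D$.*

*Proof.* Suppose first that a bound on one of the three ratios is known. We give a locally competitive algorithm in each case.

- Given $W$, the first job locates all weights in an interval of ratio $W^2$. Apply Theorem 3.1.
- Given $D$, apply Lemma 4.2 with $M=\log D+2$, and then Theorem 3.1.
- Given $P$, do the same with $M=2\log P+8$. Each group has density ratio at most $PM$, so it meets at most $\log(PM)+2\le M$ density classes.

In general, assign each new job to a group $(k,\pi)$. Here $k\ge0$ is the least integer such that the jobs seen so far have $\kappa\le2^k$, and $\pi$ names a ratio that attains the minimum in $\kappa$. Each group has a known bound on the ratio $\pi$, and hence a locally $O(2^k)$-competitive algorithm. Split the machine among the groups by Lemma 2.2. There are at most three groups for each $k$, so their ratios sum to $O(\kappa)$. Integrating over time finishes the proof. ∎

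## 5 Tight lower bounds

We use the following result about weighted flow time on one unit speed machine.

**Theorem (Lindermayr [16, Theorem 1.2]).** *Let $W,P,D,n\ge16$. On instances with at most $n$ jobs and with weight, volume and density ratios at most $W$, $P$ and $D$, every randomized online algorithm has competitive ratio*
$$\Omega\big(\min\{\log\log W,\ \log\log\log\min\{P,D,n\}\}\big)$$
*against an oblivious adversary.*

Taking $n$ large shows that Theorem 4.2 is tight. We now transfer the bound to the other two models.

**Theorem 5.1.** *On one machine, every randomized algorithm for weighted flow time plus energy with $f(s)=s^\alpha$ has competitive ratio $\Omega(\log\log\log\alpha)$. Every randomized $(1+\epsilon)$-speed algorithm for weighted flow time at fixed speed has competitive ratio $\Omega(\log\log\log\frac1\epsilon)$.*

*Proof.* Let $n=\lfloor\alpha^{1/3}\rfloor$ in the first case and $n=\lfloor\epsilon^{-1/3}\rfloor$ in the second. We may assume $n\ge16$. Consider unit speed instances with at most $n$ jobs and with all three ratios at most $n$. Scale the weights so that the first job has weight $n$. Then every weight is at least 1, and the total weight is at most $n^3$. The optimal weighted flow time $F^*$ at unit speed satisfies $F^*\ge\sum_jv_j$.

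Given a $c$-competitive algorithm in either model, simulate it on the instance. Let $s(t)$ be its speed and $F$ its weighted flow time. On a unit speed machine, repeat its work in the same order, as early as possible but never ahead of the simulation. This is an online algorithm. It lags by at most $\lambda=\int(s-1)^+$ units of work, so each job finishes at most $\lambda$ later. Its weighted flow time is therefore at most $F+n^3\lambda$.

In the first case $s^\alpha\ge\alpha(s-1)^+$, so $n^3\lambda$ is at most the simulated energy. The optimum for flow time plus energy is at most $F^*+\sum_jv_j\le2F^*$. Hence the unit speed algorithm is $2c$-competitive.

In the second case $(s-1)^+\le\epsilon s$, so $n^3\lambda\le n^3\epsilon\sum_jv_j\le F^*$. Hence the unit speed algorithm is $(c+1)$-competitive.

In both cases Lindermayr's theorem gives $c=\Omega(\log\log\log n)$. ∎

## References

[1] S. Albers and H. Fujiwara, *Energy-efficient algorithms for flow time minimization*, ACM Transactions on Algorithms **3** (2007), no. 4.

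[2] S. Anand, N. Garg, and A. Kumar, *Resource augmentation for weighted flow-time explained by dual fitting*, SODA, 2012.

[3] L. Andrew, A. Wierman, and A. Tang, *Optimal speed scaling under arbitrary power functions*, SIGMETRICS Performance Evaluation Review **37** (2009), no. 2.

[4] Y. Azar and N. Touitou, *Improved online algorithm for weighted flow time*, FOCS, 2018.

[5] N. Bansal and H.-L. Chan, *Weighted flow time does not admit O(1)-competitive algorithms*, SODA, 2009.

[6] N. Bansal, H.-L. Chan, and K. Pruhs, *Speed scaling with an arbitrary power function*, SODA, 2009.

[7] N. Bansal and K. Dhamdhere, *Minimizing weighted flow time*, ACM Transactions on Algorithms **3** (2007), no. 4.

[8] N. Bansal, K. Pruhs, and C. Stein, *Speed scaling for weighted flow time*, SIAM Journal on Computing **39** (2009), no. 4.

[9] L. Becchetti, S. Leonardi, A. Marchetti-Spaccamela, and K. Pruhs, *Online weighted flow time and deadline scheduling*, Journal of Discrete Algorithms **4** (2006), no. 3.

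[10] H.-L. Chan, J. Edmonds, T.-W. Lam, L.-K. Lee, A. Marchetti-Spaccamela, and K. Pruhs, *Nonclairvoyant speed scaling for flow and energy*, STACS, 2009.

[11] C. Chekuri, S. Khanna, and A. Zhu, *Algorithms for minimizing weighted flow time*, STOC, 2001.

[12] Q. Chen, S. Im, and A. Petety, *Online scheduling via gradient descent for weighted flow time minimization*, SODA, 2025.

[13] N. R. Devanur and Z. Huang, *Primal dual gives almost optimal energy efficient online algorithms*, SODA, 2014.

[14] A. Karlin, M. Manasse, L. McGeoch, and S. Owicki, *Competitive randomized algorithms for nonuniform problems*, Algorithmica **11** (1994), no. 6.

[15] E. Lawler and J. Moore, *A functional equation and its application to resource allocation and sequencing problems*, Management Science **16** (1969), no. 1.

[16] A. Lindermayr, *Weighted flow time does not admit constant-competitive randomized algorithms*, arXiv:2611.30319, 2026.

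[17] K. T. Nguyen, *Lagrangian duality in online scheduling with resource augmentation and speed scaling*, ESA, 2013.

[18] L. Schrage, *A proof of the optimality of the shortest remaining processing time discipline*, Operations Research **16** (1968), no. 3.
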